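# The Accuracy Of Deterministic Reservoirs For Sparse Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir is an unweighted sample of $s$ transactions from a stream. Each arrival is dropped or replaces a member, and a dropped transaction never returns. Count data are usually sparse: there are many items, say $m$, but a transaction holds at most $T$ of them. We ask how much a deterministic reservoir can gain from sparsity. We construct one that keeps every item frequency within $O(T^{3/8}s^{-3/4}\log^{7/2}(ms))$ of its true value, on every stream and at all times. More generally, for $\max(3,\log_2 s)\le T\le m$, we show that the optimal worst-case error is
$$\min\left\{s^{-1/2},\ T^{1/6}s^{-2/3},\ T^{3/8}s^{-3/4},\ m/s\right\}$$
up to factors polylogarithmic in $ms$. For records with a fixed number $d\ge3$ of numerical attributes, each taking $U\ge s$ values, we show that the optimal error for range queries is $s^{-3/4}$, up to factors polylogarithmic in $U$. These results concern accuracy only. Our algorithm uses a penalty function with exponentially many terms and is not efficient.

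## 1 Introduction

Market baskets and clickstreams are often too large to store, and are analyzed through a sample. An unweighted sample of fixed size is especially convenient, because any program written for the full data runs on it unchanged. Random reservoir sampling [17] maintains such a sample, with errors of order $s^{-1/2}$ in the item frequencies.

Akcan, Astashyn and Brönnimann [3] proposed to choose the replacements deterministically. Their algorithm, Deterministic Reservoir Sampling (DRS), does much better than random sampling in experiments, but comes with no error bound. All their datasets are sparse. The clickstream dataset, for example, has 497 items and 2.5 items per transaction on average.

This suggests a question: *how accurate can a deterministic reservoir be when the transactions are short and the items are many?* There are two obvious candidates for the answer. One is $s^{-1/2}$, the usual barrier for online decisions against an adversary. The other is $s^{-1}$, which is attainable offline. We show that the exponent is $3/4$ when the transaction length is polylogarithmic in $s$ and at least $\log_2 s$, and the number of items is, say, $s$.

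The full answer is expressed by the quantity
$$\Gamma=\min\left\{\sqrt s,\ \ T^{1/6}s^{1/3},\ \ T^{3/8}s^{1/4},\ \ m\right\}.\tag{1}$$
When $m\ge\sqrt s$, the first term is smallest for $s\le T$, the second for $T\le s\le T^{5/2}$, and the third for $s\ge T^{5/2}$. The third range, that of short transactions, is our main interest. Sparsity is essential here: if $T=m\ge s$, then $\Gamma=\sqrt s$.

Section 2 reviews earlier work. Section 3 presents the algorithm and the lower bound. Section 4 applies them to itemsets and numerical attributes, and Section 5 concludes.

### Our Contributions

- For all $T\le m$, we give a deterministic reservoir with error $O(\Gamma\log^{7/2}(ms)/s)$, whatever the length of the stream (Theorem 1).
- For $3\le T\le m$, we show that every deterministic reservoir has error $\Omega(\Gamma/(s^{1+1/T}\log s))$ on some stream of length at most $3s$ (Theorem 3). When $T\ge\log_2 s$, the two bounds match up to logarithmic factors.
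- For fixed $T\ge 3$ and $m\ge s$ polynomial in $s$, we place the exponent of the error between $3/4$ and $3/4+1/(16T-28)$ (Section 4.1).
- For range queries on $\{1,\dots,U\}^d$, with $d\ge3$ fixed and $U\ge s$, we determine the optimal error $s^{-3/4}$ up to powers of $\log U$ (Theorem 4).

## 2 Related Work

Besides DRS, Akcan *et al.* [3] give two penalty-based samplers that never evict, Biased-L2 and Biased-EA. The better of their stated bounds is $O(\sqrt{\log(2m)/s})$. Ben-Eliezer and Yogev [9] prove that random reservoir sampling achieves this rate against an adversary who watches the sample. Alon *et al.* [4] replace the logarithm by the Littlestone dimension. Paige *et al.* [14] choose replacements by optimizing a kernel distance, and evaluate the method empirically. We know of no published worst-case guarantee for a deterministic reservoir that improves on the exponent $1/2$ for general sparse transactions with $m\ge s$.

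Relaxing the model allows much smaller errors. Offline, the theorems of Beck and Fiala [8] and Banaszczyk [5] yield samples with error $O(T/s)$ and $O(\sqrt{T\log m}/s)$. Gupta *et al.* [11] maintain signs for arriving sparse vectors with nearly the offline discrepancy and few sign changes. Akbas and Sra [2] give dynamic bounds that build on the recent resolution of the Komlós conjecture. In these recourse models a sign may change in either direction, which in a sample would mean recalling a discarded transaction. Weighted summaries, such as that of Suri *et al.* [16] for range queries, have error $s^{-1}$ up to logarithmic factors. Our lower bound shows that reservoirs are worse by a power of $s$.

Our proofs use several known ideas. Keeping few fractional weights goes back to [7, 8], and the terms $\sqrt s$ and $m$ of the upper bound are standard. The exponent in our penalty function is the one Bansal [6] uses to combine iterated rounding with concentration. We minimize the penalty directly, with a trace argument like that of Levy *et al.* [12]. Our uniform estimate is a chaining argument in the spirit of zonoid approximation [10] and offset Rademacher bounds [13]. An adversary that plays orthogonally to the current error appears in Spencer [15], and one that pairs coordinates of equal error in Ajtai *et al.* [1]. We add the ingredients that produce the exponent $3/4$. The algorithm combines exact rounding of frequent items with delayed correction through evictions. The adversary uses a few *clock items* to restrict evictions at every time scale.

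## 3 Deterministic Reservoirs For Sparse Transactions

We fix notation in Section 3.1, give the algorithm in Section 3.2, and prove the lower bound in Section 3.3. Symbols introduced in Sections 3.2 and 3.3 are local to each.

### 3.1 Notation

Throughout, $m,s\ge2$. Transaction $j$ is a vector $x_j\in\{0,1\}^m$ with at most $T$ ones, and $D_n$ is the set of the first $n$ transactions. A *deterministic reservoir* of size $s$ starts with $S_s=D_s$. For $n>s$ it chooses, as a function of $x_1,\dots,x_n$, a set $S_n\subseteq S_{n-1}\cup\{n\}$ of size $s$. Its *count error* is
$$e_n=\sum_{j\in S_n}x_j-\frac sn\sum_{j\le n}x_j .$$
The largest error in an item frequency is $Dist_\infty(D_n,S_n)=\|e_n\|_\infty/s$. The *error* of the reservoir is the supremum of this quantity over all streams and all $n\ge s$.

The definition lets a reservoir consult the whole history, but this does not affect the optimal error. Call the triple ($n$, item counts of $D_n$, contents of $S_n$) a position. Call a position safe if a given error bound can be maintained from it forever. From a safe position, every arrival admits a move to a safe position. Hence any attainable bound is attained by a rule that depends only on the position and the arrival.

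### 3.2 Corrected Reservoir Sampling (CRS)

CRS works internally with weights $w_j\in[0,1]$, most of which are 0 or 1. Every transaction of positive weight is in the sample. As the stream grows, the weights are scaled down and rounded again, which creates error. Within a short epoch, we allow no further rounding error on an item once it has become frequent. Since transactions are short, there are few such items. The remaining error is corrected during the next epoch, by scaling some weights down faster than others.

**Drift and rounding.** The parameters are integers $K\ge1$ and $s'$ with $9K\le s'\le s$, and a threshold $\Delta\ge1$. Put $\Lambda=\ln(ms)$ and $\tau=1/(80K)$. Add a sentinel item $0$ to every transaction. For a vector $u$ indexed by transactions and a function $\varphi$, write
$$u[\varphi]=\sum_j u_j\varphi(x_j),\qquad u[x]=\sum_j u_jx_j,\qquad Z(u)=\Big\{\sum_j a_ju_jx_j:\ |a_j|\le1\Big\}.$$

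The first $s'$ transactions get weight 1. The rest of the stream is divided into *phases*. A phase that starts after arrival $n_0$ consists of $K$ *epochs* of $\ell=\lfloor n_0/(9K)\rfloor$ arrivals each. Its length lies between $n_0/18$ and $n_0/9$.

Arrival $n$ first causes a *drift*,
$$w_j\leftarrow\Big(1-\frac{1+a_j}{n}\Big)w_j\quad(j<n),\qquad w_n\leftarrow\frac{s'}n,\tag{2}$$
for suitable $a_j\in[-1,1]$. A *rounding* follows, which may change the positive weights within $[0,1]$.

During a phase we write $w=\mu-\delta+\xi$. Here $\mu_j$ is the weight of $j$ at the start of the phase, or the weight it receives in (2) if it arrives later. The total weight removed from $j$ by drifts is $\delta_j$, and the total change made by roundings is $\xi_j$.

The *load* of an item is the sum of the absolute weight changes made by the drifts of the current epoch, over all transactions containing the item. An item is *protected* if its load exceeds $\Delta$. The sentinel is always protected.

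**The penalty function.** A *test* consists of a function $\varphi$ with $|\varphi|\le1/4$, a coefficient $\pi>0$, and a starting time. Put $v_j=w_j(1-w_j)$. Let $\xi^\varphi$ be the total rounding change since the test started. Let $\beta^\varphi_j$ be the value of $v_j$ when it started, plus the sum of the absolute changes made to $w_j$ by drifts since then. The penalty of the test is $\pi$ before it starts, and afterwards
$$Q_\varphi=\pi\exp\Big(\xi^\varphi[\varphi]+4\,(v-\beta^\varphi)[\varphi^2]\Big).$$
The total penalty $Q$ is the sum over two families of tests, which are created anew for each phase.

*Epoch tests.* At the start of each epoch we start the tests $\pm x(i)/(4\sqrt\Delta)$ for $0\le i\le m$, each with $\pi=1/(4K(m+1))$.

*Phase tests.* Let $J=\lceil\log_2s\rceil$. For $0\le h\le J$ put
$$\gamma_h=2^{-h}\sqrt{(T+1)\Lambda},\qquad \mathcal N_h=\{g\in2^{-h}\mathbb Z^{m+1}:\|g\|_1\le4\},$$
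and let $\sigma_h(u)=\operatorname{sign}(u)\max(|u|-\gamma_h,0)$. Let $\mathcal F_h$ consist of the functions
$$x\mapsto\sigma_h\big(\psi(\langle g,x\rangle)\big)-\sigma_{h-1}\big(\psi(\langle g',x\rangle)\big),\quad\text{truncated to }[-4\gamma_h,4\gamma_h],\tag{3}$$
where $g\in\mathcal N_h$, $g'\in\mathcal N_{h-1}$, and $\psi$ is the identity or the absolute value. The second term is omitted for $h=0$. Since $|\mathcal N_h|\le(2m+3)^{4\cdot2^h}$, we have $\ln|\mathcal F_h|=O(2^h\Lambda)$. At the start of the phase, for each $h$ and each $\varphi\in\mathcal F_h$, we start the tests $\pm\theta_h\varphi$, where
$$\theta_h=\frac{\tau}{32(J+1)\gamma_h},\qquad\pi=\frac1{4(J+1)|\mathcal F_h|}.$$

The coefficients $\pi$ of a phase sum to 1. Figure 1 gives the complete algorithm. Distances between vectors of item counts are measured in the maximum norm.

```
CRS (s, s', K, Δ)
 1: put the first s' transactions in the sample, with weight 1
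 2: for each phase do
 3:    create the tests of the phase;  z_{-1} ← 0;  z_0 ← 0
 4:    for t = 0, ..., K-1 do
 5:       for each arrival n of epoch t+1 do
 6:          choose the a_j in [-1,1] so that Σ a_j w_j x_j
                is nearest to (n/ℓ)(z_t - z_{t-1})
 7:          apply the drift (2) and update the protected items
 8:          round: minimize Q over the positive weights, within [0,1],
                keeping w[x(i)] fixed for every protected item i
 9:          add n to the sample; if n > s, evict a member of weight 0
10:       z_{t+1} ← a point of τZ(μ) nearest to ξ[x]
```

Fig. 1. The CRS algorithm

**Theorem 1.** *For all $1\le T\le m$, there is a deterministic reservoir of size $s$ with error $O(\Gamma\log^{7/2}(ms)/s)$.*

*Proof.* We assume inductively that the total weight is at most $s$ before each arrival. Step 5 verifies this. One drift then changes the weights by at most $3s/n$ in total, and the drifts of an epoch by at most $s/(3K)$. The number of protected items is therefore at most
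$$P=\begin{cases}1&\text{if }\Delta\ge s/K,\\ 1+Ts/(K\Delta)&\text{otherwise.}\end{cases}$$

**Step 1: the rounding.** A drift changes $v_j$ by at most the amount it adds to $\beta_j^\varphi$, so it does not increase $Q$. Neither does a rounding, since leaving $w$ unchanged is feasible. Thus $Q\le1$, and every test that has started satisfies
$$\xi^\varphi[\varphi]\le4\beta^\varphi[\varphi^2]+\ln(1/\pi).\tag{4}$$

We claim that at most $2P$ weights are fractional after a rounding. Let $F$ index these weights. The Hessian of $Q$ in them is $M-\operatorname{diag}(b)$, where
$$M=\sum_\varphi Q_\varphi d_\varphi d_\varphi^{\mathsf T},\qquad d_\varphi(j)=\varphi(x_j)+4\varphi(x_j)^2(1-2w_j),\qquad b_j=8\sum_\varphi Q_\varphi\varphi(x_j)^2 .$$
The sums run over the tests that have started. The sentinel's tests ensure $b_j>0$. Since $|d_\varphi(j)|\le2|\varphi(x_j)|$, we have $M_{jj}\le b_j/2$. So the positive semidefinite matrix $\operatorname{diag}(b)^{-1/2}M\operatorname{diag}(b)^{-1/2}$ has trace at most $|F|/2$.

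At a minimizer, the Hessian is positive semidefinite on the subspace that preserves the protected counts. This subspace has dimension at least $|F|-P$, so the normalized matrix has at least $|F|-P$ eigenvalues that are at least 1. Hence $|F|-P\le|F|/2$, which proves the claim.

Now apply (4) to the current epoch's tests of an unprotected item $i$. At the start of the epoch $v[1]\le P$, so $\beta^\varphi[x(i)]\le P+\Delta$. It follows that the roundings of this epoch have so far changed $w[x(i)]$ by a net amount of at most
$$\eta=O(\sqrt\Delta\,\Lambda+P)\tag{5}$$
in absolute value. Once $i$ is protected, this amount stays fixed until the epoch ends. So (5) holds for every item at all times.

**Step 2: a uniform bound on the rounding error.** We claim that after every rounding, for all $\|g\|_1\le1$ and both choices of $\psi$,
$$\big|\xi[\psi(\langle g,x\rangle)]\big|\le\frac\tau2(\mu+\delta)\big[|\langle g,x\rangle|\big]+\rho,\qquad\rho=O(K\sqrt T\Lambda^{7/2}).\tag{6}$$

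For a phase test, $\beta^\varphi\le\mu+\delta$. Every $\varphi\in\mathcal F_h$ satisfies $\varphi^2\le4\gamma_h|\varphi|$. Applying (4) to $\pm\theta_h\varphi$ and dividing by $\theta_h$ gives
$$|\xi[\varphi]|\le\frac{\tau}{2(J+1)}(\mu+\delta)[|\varphi|]+O(K\sqrt T\Lambda^{5/2}).\tag{7}$$

Fix $g$. For each $h$, form $g_h$ by rounding the coordinates of $g$ independently and without bias to neighboring multiples of $2^{-h}$. The variable $\|2^hg_h\|_1$ has mean and variance at most $2^h$. By Chebyshev's inequality, $g_h\notin\mathcal N_h$ with probability at most $2^{-h}/9$. These probabilities sum to at most $2/9$.

Call $j$ *bad* if $|\langle g_h-g,x_j\rangle|>\gamma_h$ for some $h$. As $x_j$ has at most $T+1$ ones, Hoeffding's inequality bounds the probability of this by $2(J+1)e^{-2\Lambda}=O(1/s)$. The vector $\nu=\mu+\delta+|\xi|$ has total mass $O(s)$, because $\mu$, $\delta$ and $w$ do. By Markov's inequality, we can therefore fix all the $g_h\in\mathcal N_h$ so that the bad transactions have $\nu$-mass $O(1)$.

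Let $\varphi_h$ be the function (3) built from $g_h$, $g_{h-1}$ and $\psi$. Suppose $j$ is not bad, and put $u=\psi(\langle g,x_j\rangle)$. Then $\sigma_h(\psi(\langle g_h,x_j\rangle))$ lies between $0$ and $u$, within $2\gamma_h$ of $u$. The truncation in (3) is thus inactive, and
$$|\varphi_h(x_j)|\le|u|,\qquad\Big|u-\sum_h\varphi_h(x_j)\Big|\le2\gamma_J .$$
For bad $j$ we still have $|u|\le1$ and $\sum_h|\varphi_h(x_j)|\le8\gamma_0$. Summing (7) over $h$ now proves (6), since the remainders and the bad transactions contribute only $O(s\gamma_J+\gamma_0)=O(\gamma_0)$.

**Step 3: the error can be corrected.** We claim that after every rounding:

(a) $\xi[x]$ is within $2\rho$ of $\tau Z(\mu)$;

(b) every point of $\frac12Z(\mu)$ is within $2\rho$ of $Z(w)$.

Fix $g$ with $\|g\|_1=1$ and write $\bar u=u[|\langle g,x\rangle|]$. For $u\ge0$, this is the support function of $Z(u)$ at $g$. By (6), $|\bar\xi|\le(\bar\mu+\bar\delta)/8+\rho$. Hence $\bar w\le9\bar\mu/8+\rho$ before every drift of the phase so far. The quantity $\bar\mu$ never decreases, and $\sum 2/n\le2/9$ over a phase. It follows that $\bar\delta\le(\bar\mu+\rho)/4$. Consequently
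$$\bar w\ge\tfrac78\bar\mu-\tfrac98\bar\delta-\rho\ge\tfrac12\bar\mu-2\rho,\qquad\langle g,\xi[x]\rangle\le\tfrac\tau2(\bar\mu+\bar\delta)+\rho\le\tau\bar\mu+2\rho.$$
These hold for every such $g$, so (b) and (a) follow from the separating hyperplane theorem.

**Step 4: the error of the weights.** Let $c_n=\frac1n\sum_ja_jw_jx_j$, with the values used in line 6, and let $n$ lie in epoch $t+1$. The set $Z(\mu)$ only grows during a phase, and $n/\ell\le20K$. So the target in line 6 belongs to $40K\tau Z(\mu)=\frac12Z(\mu)$. By (b), $c_n$ is within $2\rho/n$ of $(z_t-z_{t-1})/\ell$. Summing, we find that $c_{n_0+1}+\dots+c_n$ is within $\rho$ of a convex combination of $z_{t-1}$ and $z_t$.

By (a), $z_{t-1}$ and $z_t$ are within $2\rho$ of the values of $\xi[x]$ at the ends of epochs $t-1$ and $t$, taken to be zero for indices below 1. By (5), both values are within $2\eta$ of the current one. Therefore
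$$G_n=\xi[x]-(c_{n_0+1}+\dots+c_n)\quad\text{satisfies}\quad\|G_n\|_\infty\le G:=3\rho+2\eta .$$

Let $\tilde e_n=w[x]-(s'/n)\sum_{j\le n}x_j$. From (2) we get $\tilde e_n=(1-1/n)\tilde e_{n-1}+G_n-G_{n-1}$, with $G_{n_0}=0$. Thus
$$n\tilde e_n=n_0\tilde e_{n_0}+nG_n-\sum_{n_0\le n'<n}G_{n'},\qquad\|\tilde e_n\|_\infty\le\frac{n_0}n\|\tilde e_{n_0}\|_\infty+2G.$$
Initially $\tilde e_{s'}=0$, and $n_0/n\le18/19$ at the end of a phase. Hence $\|\tilde e_n\|_\infty\le38G$ at the ends of phases, and at all times
$$\|\tilde e_n\|_\infty\le40G\le E:=C\big(K\sqrt T\Lambda^{7/2}+\sqrt\Delta\,\Lambda+P\big),\tag{8}$$
where $C\ge9$ is an absolute constant.

**Step 5: the sample and the parameters.** Set $s'=s-\lceil E+2P\rceil$. If $s'<s/2$, every reservoir has count error $O(E)$. Otherwise $s'\ge s/2\ge E\ge9K$, as required.

The sentinel coordinate of (8) shows that the total weight is within $E$ of $s'$. By Step 1, at most $s'+E+2P\le s$ weights are positive after a rounding. This closes the induction and shows that line 9 can be executed. Moreover $\sum_{j\in S_n}(1-w_j)\le s-s'+E$, so
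$$\|e_n\|_\infty\le2E+2(s-s')=O(E).$$

Suppose $\Gamma$ is the second or third term of (1). Then $\Gamma\ge\sqrt T$, and we take $K=\lceil\Gamma/\sqrt T\rceil$ and $\Delta=\Gamma^2$. For the second term, $s/K\le\Gamma^2$, so $P=1$. For the third term, $P\le1+T^{3/2}s/\Gamma^3=1+\Gamma$. In both cases $E=O(\Gamma\Lambda^{7/2})$.

In the other two cases, take $K=1$ and replace line 6 by $a_j=0$. Then $G_n=\xi[x]$ is bounded by $\eta$, and the first term of (8) disappears. If $\Gamma=\sqrt s$, take $\Delta=s$, so that $P=1$. If $\Gamma=m$, take $\Delta=1$ and protect all items at all times, so that $P=m+1$. In both cases $E=O(\Gamma\Lambda)$. □

### 3.3 A Lower Bound From Clock Items

An adversary can make the error grow by presenting vectors orthogonal to it, but a reservoir can respond by evicting earlier transactions. We limit this response by tagging each transaction with a few items that describe its arrival time. While a tag is absent from the stream, few transactions carrying it can be evicted, since nothing can replace them.

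Let $L,N,B,k$ be positive integers with
$$B\ge2,\qquad B^{k-1}\le L\le B^k,\qquad L\le N,\qquad L^3N\le s/100.\tag{9}$$
The stream starts with $2s$ empty transactions. It continues with $R=L^2$ *rounds* of $N$ transactions each, numbered from 0. Its length is at most $3s$.

For $0\le i<k$, divide the rounds into consecutive *intervals of level $i$*, with $B^i$ rounds each. The last interval may be shorter. Intervals of level $k-1$ are called *blocks*, and each block has its own clock item. Each lower level has $B$ clock items, assigned to its intervals cyclically. There are at most $(k+L)B$ clock items in all.

There are also items $u^+$ and $u^-$ for $1\le u\le8N$. A transaction $j$ of a round contains the $k$ clock items of the intervals containing that round, and two items $u^+,v^-$ with $u\ne v$. We associate with it the vector $y_j=\mathbf 1_u-\mathbf 1_v\in\mathbb R^{8N}$.

**Theorem 2.** *Assume (9), and let $0\le E\le N/(200kB)$. For every deterministic reservoir, there is a stream of this form on which either the count error of some clock item exceeds $E$ in absolute value at some time, or the final count error $e$ satisfies*
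$$\sum_u\big(e(u^+)-e(u^-)\big)^2\ge NL^2/48 .$$
*The same holds if every interval of every level has its own clock item.*

*Proof.* If the first alternative ever occurs, we complete the stream arbitrarily. So assume it does not. Put $\delta=RN/(4s)$, so that $L\delta\le1/400$. After time $2s$, the sampling rate $s/n$ falls by at most $1/(4s)$ per arrival, and it stays in $[1/2-\delta,1/2]$.

**Step 1: evictions are limited.** Suppose a clock item has occurred $c$ times and is absent from the next $p$ arrivals. Comparing its count errors before and after these arrivals shows that they evict at most
$$2E+cp/(4s)\tag{10}$$
transactions containing it.

Consider a transaction that is in the sample at the end of its round $a$ and is evicted in a round $r>a$. Call it *early* if $a$ and $r$ lie in the same block, and *late* otherwise. The *span* of an early transaction is the set of rounds $a,\dots,r$.

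At most $R/B^{k-1}\le LB$ blocks are followed by another round, and their items never reappear. By (10),
$$\#\{\text{late transactions}\}\le2ELB+\delta RN.\tag{11}$$

For an early transaction, let $i\le k-2$ be the highest level at which $a$ and $r$ lie in different intervals. Its span has at most $B^{i+1}$ rounds. Charge it to the level-$i$ interval containing $a$.

The clock item of this interval occurs at most $2RN/B$ times in the whole stream. It is absent from the end of the interval to the end of the enclosing interval of level $i+1$, a period of at most $B^{i+1}N$ arrivals. Both facts remain true if every interval has its own item. By (10), the interval is charged at most $2E+2B^iN\delta$ times. At most $R/B^i$ intervals of level $i$ are charged. So the total length $\Sigma$ of all spans satisfies
$$\Sigma\le\sum_{i=0}^{k-2}RB\,(2E+2B^iN\delta)\le2kBER+4L\delta RN\le RN/50.\tag{12}$$
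This bound also holds for the evictions in any prefix of the stream.

**Step 2: the adversary.** At the start of round $r$, give a sign $\varepsilon_j$ to each transaction of the earlier rounds. The sign is $+1$ if $j$ was in the sample at the end of its round and has not so far been evicted early. Otherwise it is $-1$. Let $g_r=\sum_j\varepsilon_jy_j$, an integer vector. Define $g_R$ in the same way at the end of the stream.

In round $r$, the adversary presents $N$ disjoint pairs $(u,v)$ with
$$g_r(u)=g_r(v),\qquad|g_r(u)|\le2L .$$
Such pairs exist whenever $\|g_r\|_2^2\le3NR$. Indeed, fewer than $N$ coordinates then exceed $2L$ in absolute value. The others take at most $4L+1\le5N$ values, so pairing equal values leaves at most $5N$ of them unpaired. At least $2N$ coordinates are paired.

We prove that
$$\big|\,\|g_r\|_2^2-2Nr\,\big|\le NR\qquad(0\le r\le R),\tag{13}$$
provided the rounds before $r$ were played in this way. By induction, the adversary can then play every round.

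Let $g_r'$ be $g_r$ plus the signed vectors of round $r$. These vectors are orthogonal to each other and to $g_r$, so $\|g_r'\|_2^2=\|g_r\|_2^2+2N$. If $V_r$ is the set of transactions evicted early in round $r$, then $g_{r+1}=g_r'-2\sum_{j\in V_r}y_j$. Hence
$$\|g_{r+1}\|_2^2=\|g_r\|_2^2+2N-2\sum_{j\in V_r}\langle g_r'+g_{r+1},y_j\rangle.\tag{14}$$

Let $j\in V_r$ have arrived in round $a$, so that $\langle g_a,y_j\rangle=0$. Both $g_r'-g_a$ and $g_{r+1}-g_a$ are combinations of vectors $y_{j'}$ with coefficients at most 2 in absolute value. For each $j'$ involved, either $j'$ arrives in the span of $j$, or $j'$ is early and $j$ arrives in the span of $j'$.

For a fixed transaction, the absolute inner products with the vectors of one round sum to at most 2. The sum of $|\langle y_j,y_{j'}\rangle|$ over all the pairs just described, in all rounds so far, is therefore at most $4\Sigma$. The last terms of (14) thus add up to at most $2\cdot2\cdot2\cdot4\Sigma=32\Sigma$ in absolute value. By (12), this proves (13).

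**Step 3: the final error.** A coordinate of $g_r$ is at most $2L$ in absolute value at the start of the last round that uses it. That round's transaction changes it by 1. All its other changes from then on come from early evictions within the same block, and at most $B^{k-1}\le L$ transactions of the block use it. Hence $\|g_R\|_\infty\le4L+1\le5L$, and $|\langle g_R,y_j\rangle|\le10L$ for all $j$.

Let $\alpha$ be the final sampling rate and put $h(u)=e(u^+)-e(u^-)$. Then
$$h=\tfrac12g_R+\big(\tfrac12-\alpha\big)\sum_jy_j-\sum_{j\text{ late}}y_j .$$
Using (11) and (13),
$$\langle g_R,h\rangle\ge NR/2-20L\delta RN-20EBR\ge NR/4 .$$
Since $\|g_R\|_2^2\le3NR$, the Cauchy–Schwarz inequality gives $\|h\|_2^2\ge NR/48$. □

The transactions in Theorem 2 have $k+2$ items. Longer transactions let us amplify the error with a Hadamard matrix.

**Theorem 3.** *Let $3\le T\le m$. Every deterministic reservoir of size $s$ has error $\Omega\big(\Gamma/(s^{1+1/T}\log s)\big)$, already on streams of length at most $3s$. If also $T\ge\log_2s$, this bound is $\Omega(\Gamma/(s\log s))$.*

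*Proof.* Let $E$ be the largest value of $\|e_n\|_\infty$ on such streams. Put $B=\lceil s^{1/T}\rceil$ and $k_0=\min(\lceil T/4\rceil,\lceil\log_2s\rceil)$, so that $B^{k_0}\ge s^{1/4}$. We prove $E=\Omega(\Gamma/(k_0B))$.

A stream of $2s-1$ empty transactions and one nonempty transaction gives $E\ge1/2$. We may therefore assume $\Gamma\ge C_0k_0B$ for a large constant $C_0$. We may also assume $T\le s$, since lowering $T$ to $s$ leaves $\Gamma$ and $B$ unchanged and does not increase $k_0$. Thus $\Gamma\ge\sqrt T$. Set
$$N=\Big\lfloor\frac{\max(\Gamma,T)}{100}\Big\rfloor,\qquad L=\Big\lceil\frac{\Gamma}{200B\sqrt T}\Big\rceil,$$
and let $k$ be the least positive integer with $B^k\ge L$. Then $L\le N$ and $L\le\Gamma/\sqrt T$. By (1),
$$100L^3N\le\max\big(\Gamma^4/T^{3/2},\ \Gamma^3/T^{1/2}\big)\le s .$$
So (9) holds. Also $L\le s^{1/4}$, which gives $k\le k_0$.

Let $b$ be the largest power of two not exceeding $\max(1,T/12)$, and let $H$ be a Hadamard matrix of order $b$. Split the items $u^+$ into groups of $b$, padding the last group with unused items. Do the same, separately, for the items $u^-$. Give each group $2b$ new items $(q,\pm1)$, where $1\le q\le b$. Replace the $p$-th item of the group, wherever it occurs, by the $b$ items $(q,H_{pq})$.

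Each transaction now has at most $k+2b\le T$ items. The number of items is at most $(k+L)B+32N+4b$. This is at most $m$ when $C_0$ is large, because $\Gamma,T\le m$. Running the given reservoir on the encoded stream defines a reservoir for the original stream, to which Theorem 2 applies.

Let $z$ be the vector of count errors of one original group. The $q$-th entry of $H^{\mathsf T}z$ is the difference between the count errors of $(q,+1)$ and $(q,-1)$. Thus $b\|z\|_2^2=\|H^{\mathsf T}z\|_2^2\le4bE^2$. Summing over the groups and using $b=O(N)$,
$$\sum_u\big(e(u^+)-e(u^-)\big)^2\le16E^2\lceil8N/b\rceil=O(E^2N/b).$$
By Theorem 2, either $E>N/(200kB)$ or $E=\Omega(L\sqrt b)=\Omega(\Gamma/B)$. In both cases $E=\Omega(\Gamma/(k_0B))$. □

The adversary only inspects the sample. The lower bounds therefore also hold, with probability one, for randomized reservoirs whose samples are visible to the source of the stream.

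## 4 Applications

We now draw consequences for itemsets, for transactions of bounded length, and for tables with numerical attributes.

### 4.1 Itemsets and transactions of bounded length

Association rule mining needs the supports of itemsets as well as those of items. Fix $q$, and treat each nonempty itemset of size at most $q$ as a new item. There are at most $m^q$ new items, and a transaction contains at most $T^q$ of them. By Theorem 1, one reservoir maintains all their supports within
$$O\big(T^{3q/8}s^{-3/4}\log^{7/2}(ms)\big).$$

For fixed $T\ge3$, Theorem 2 gives a better lower bound than Theorem 3. Take $k=T-2$, $B=\lfloor(s/100)^{1/(4k+1)}\rfloor$, $L=B^k$ and $N=B^{k+1}$. For large $s$, condition (9) holds and fewer than $s$ items are used. With $E=L/(200k)$, both alternatives of Theorem 2 give a count error of $\Omega(L)$. So for $m\ge s$, every deterministic reservoir has error
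$$\Omega\big(s^{-3/4-1/(16T-28)}\big).$$
In particular, transactions of three items already force error $\Omega(s^{-4/5})$, while the offline error is $O(1/s)$.

### 4.2 Numerical attributes

Let the stream consist of records in $\{1,\dots,U\}^d$. For an axis-parallel box, compare the fraction of the sample that lies in it with the fraction of the stream. The error of a sample is now the largest such difference.

**Theorem 4.** *Fix $d\ge3$ and let $U\ge s$. There is a deterministic reservoir of size $s$ with error $O(s^{-3/4}\log^{11d/8+7/2}U)$ for axis-parallel boxes. Every deterministic reservoir has error $\Omega(s^{-3/4}/\log s)$, even for boxes that restrict only one attribute.*

*Proof.* For the upper bound, take the products of dyadic intervals as items. There are $O(U^d)$ of them, and a record lies in $T=O(\log^dU)$. Every box is a disjoint union of $O(\log^dU)$ such products, so Theorem 1 gives the bound.

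For the lower bound, a stream of $2s-1$ equal records and one different record gives error $1/(2s)$, so we may assume that $s$ is large. Use Theorem 2 with $B=2$, $L=N=\lfloor(s/100)^{1/4}\rfloor$ and $k=\lceil\log_2L\rceil$, giving every interval its own clock item.

Encode a transaction of round $r$ with pair $(u,v)$ as the record $(r+1,u,v,1,\dots,1)$. Encode an empty transaction as $(U,\dots,U)$. Since $R<U$ and $8N<U$, each clock item corresponds to a range of the first attribute. Each item $u^+$ or $u^-$ corresponds to a value of the second or third attribute. With $E=N/(400k)$, both alternatives of Theorem 2 give a count error of $\Omega(s^{1/4}/\log s)$. □

## 5 Concluding Remarks

We have determined the optimal accuracy of a deterministic reservoir in terms of the sample size, the number of items and the transaction length. The bounds match up to logarithmic factors whenever the permitted length is at least $\max(3,\log_2s)$. For short transactions over many items, the right to evict improves the exponent of the error from $1/2$ to $3/4$, and the inability to recall a transaction keeps it away from 1. The exponent $3/4$ also governs the task of tracking the distributions of three numerical attributes with one sample.

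Three questions remain open. The first is whether a polynomial-time deterministic rule, perhaps as simple as DRS, attains Theorem 1. The second is the exact exponent for each fixed $T$. The third is the optimal error for range queries on one or two attributes, where our lower bound does not apply.
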